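\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\def\eps{\epsilon}

\title{How large must the marginals of a shallow circuit be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Wei showed that the output of a depth-$D$ circuit on $n$ sites is determined to trace distance $\eps$ by its marginals on $2^D$ sites, the size of a light cone, if these are known to precision of order $\eps^2/n$. We ask when this quadratic loss can be avoided, for states promised to have depth $D$ with arbitrary connectivity. We prove that precision of order $\eps/\sqrt n$ suffices for marginals on $8^D$ sites. This size, the cube of the light cone, is optimal up to a constant factor when the local dimension is large enough in terms of $D$. In that case marginals on $o(8^D)$ sites need precision $(\eps^2/n)^{1-o(1)}$ as $D\to\infty$, up to factors depending on $D$. For qubits the same obstruction holds up to size $4^{D-O(\log^2D)}$. The tight examples are built from non-local quantum computation and private simultaneous messages.

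We also find two sample complexities for qubits, fixed depth and Pauli measurements, adaptive or not. Tomography takes $\Theta(n\log n/\eps^2)$ copies. Testing circuit complexity takes $\Theta(n/\eps^4)$ copies when $n^{-O(1)}\le\eps\le(\log n)^{-1/2}$. Yu and Wei asked whether the factor $1/\eps^4$ is necessary. In this model it is necessary for testing and unnecessary for learning.
\end{abstract}

\section{Introduction}

A many-body state is usually observed through its small subsystems. Quantum overlapping tomography estimates all reduced density matrices of a fixed size to precision $\eta$ from $O(\log n/\eta^2)$ copies, with Pauli measurements only \cite{CW20,HKP20,YW23}. To learn a global state this way, one needs to know which marginals determine it and how much their errors are amplified.

For the unique ground state of a gapped local Hamiltonian, the energy converts local errors into a bound on the infidelity \cite{CPF10}. Yu and Wei \cite{YW23} applied this to the output of a depth-$D$ circuit, which has a $2^D$-local parent Hamiltonian with gap one. They showed that any state whose $2^D$-site marginals are within $\eps^2/4n$ of those of the output is within $\eps$ of it. At fixed depth this gives $O(n^2\log n/\eps^4)$ copies, both for tomography and for testing whether an unknown state has depth $D$. After their testing theorem they asked whether $1/\eps^4$ is necessary with local measurements.

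Other work gives algorithms for known circuit structure \cite{RF21} and polynomial-time algorithms on lattices \cite{HLB24,LL24}. With global measurements, states of $G$ gates can be learned from $\widetilde O(G/\eps^2)$ copies \cite{ZLK23}. With Pauli measurements, arbitrary pure states can be learned from $\widetilde O(2^n/\eps^2)$ copies \cite{GGH26}. Closest to our question, Yu, Shi, Chiribella and Zhao \cite{YSCZ26} classified states by the power law with which errors in their marginals propagate. They proved that a pure $n$-qubit state can obey a linear law for $M$ marginals of size $\ell$ only if $2\ell+\log_2M\ge n$. There the competing state is arbitrary. In tomography, however, both the true state and the estimate are shallow, and this obstruction does not apply.

We show that among shallow states there is a second threshold for the size $\ell$ of the marginals, far above the light cone. For arbitrary connectivity and local dimension large enough in terms of $D$, the required precision is as follows. Factors depending on $D$ and $\ell$ are omitted, $n$ is large, and $o(\cdot)$ refers to $D\to\infty$.
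\begin{center}
\begin{tabular}{lll}
\hline
Size of the marginals & Required precision & Source\\
\hline
$\ell<2^D$ & no precision suffices & GHZ states, as in \cite{YW23}\\
$2^D\le\ell=o(8^D)$ & $(\eps^2/n)^{1-o(1)}$ & \cite{YW23} and Theorem \ref{thm:lower}\\
$\ell\ge8^D$ & $(\eps^2/n)^{1/2}$ & Theorem \ref{thm:upper}\\
\hline
\end{tabular}
\end{center}
The first and last rows hold in every local dimension. For qubits we prove the middle row up to $\ell=4^{D-O(\log^2D)}$. So the exponent in the bound of Yu and Wei cannot be improved uniformly in $D$, even for qubits and even if both states are shallow. The exact qubit threshold remains open.

The cube arises as follows. A term of the parent Hamiltonian of one state occupies a light cone. We carry it backward through the circuit of the other state and then forward again. The resulting region supports an operator that detects the difference at first order. One might expect three light cones to be wasteful, and most of the work goes into showing that they are not. Our two states differ by a sign, which appears only when about $4^D$ independent rare events all occur. Each event is recorded on about $2^D$ sites. A depth-$D$ circuit cannot compute the AND of $4^D$ bits, so neither circuit can read this event. We nevertheless build two circuits, one working along the rows of a grid and the other along its columns, whose outputs differ by exactly this sign. The construction combines Speelman's protocol for non-local computation \cite{Spe15} with the private messages of Feige, Kilian and Naor \cite{FKN94}. Other links between these two subjects appear in \cite{ABM24}.

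As an application, we settle the two tasks of \cite{YW23} for qubits, fixed depth and Pauli measurements. Tomography takes $\Theta(n\log n/\eps^2)$ copies (Theorem \ref{thm:tomo}). Testing takes $\Theta(n/\eps^4)$ copies for $n^{-O(1)}\le\eps\le(\log n)^{-1/2}$ (Theorem \ref{thm:test}). Thus, at inverse polynomial accuracy, checking that a state is shallow is polynomially harder than learning it under that promise. The upper bounds use uniformly random bases, and the lower bounds allow adaptive ones. For unknown circuit structure, the best earlier Pauli bounds that we know are those of \cite{YW23}.

\section{Preliminaries}

\subsection{Quantum circuits}

There are $n$ sites, each of dimension $q\ge2$. A circuit of depth $D\ge1$ consists of $D$ layers of arbitrary one-site and two-site gates, with disjoint supports in each layer. Any two sites may interact. One-site gates can be merged into an adjacent layer and cost no depth. Let $\cS_D$ be the set of states $U\ket{0^n}$ with $U$ of depth at most $D$. All ancillas count among the $n$ sites, and nothing is discarded. We write $\psi=\op\psi\psi$, and $\rho_s$ for the marginal of $\rho$ on a set $s$.

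Conjugation by a depth-$D$ circuit multiplies the size of an operator's support by at most $2^D$. For $\ket\phi=V\ket{0^n}$, put
\[
h_j=V\big(I-\op00_j\big)V^\dagger,\qquad H_\phi=\sum_{j=1}^nh_j .
\]
The $h_j$ are commuting projectors on at most $2^D$ sites each. They annihilate $\ket\phi$, and $H_\phi\ge I-\phi$. Hence, as in \cite{YW23}, every state $\rho$ satisfies
\begin{equation}\label{eq:energy}
\|\rho-\phi\|_1^2\le4\big(1-\tr(\phi\rho)\big)\le4\tr(H_\phi\rho).
\end{equation}

\subsection{Required precision of the marginals}

\begin{definition}
Let $d_\ell(\rho,\sigma)=\max_{|s|\le\ell}\|\rho_s-\sigma_s\|_1$. For $0<\eps\le1$, the \emph{required precision} is
\[
\eta_\ell=\min\{d_\ell(\psi,\phi):\ \psi,\phi\in\cS_D,\ \|\psi-\phi\|_1\ge\eps\}.
\]
\end{definition}

Estimates of the $\ell$-site marginals with error below $\eta_\ell/2$ determine a state of $\cS_D$ to within $\eps$. Estimates with error $\eta_\ell/2$ may fit two states that are $\eps$ apart. Inequality \eqref{eq:energy} gives the bound of Yu and Wei, $\eta_\ell\ge\eps^2/4n$ for $\ell\ge2^D$. The two states $(\ket{0\cdots0}\pm\ket{1\cdots1})/\sqrt2$ on $2^D$ sites give $\eta_\ell=0$ for $\ell<2^D\le n$.

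\subsection{Pauli measurements}

An \emph{adaptive Pauli algorithm} receives copies of an $n$-qubit state one after another. It measures each qubit once, in the $X$, $Y$ or $Z$ basis. The order of the qubits and the bases may depend on all earlier outcomes. In \emph{random Pauli measurements} the bases are independent and uniform. Algorithms must succeed with probability $2/3$. We count copies and ignore running time.

\begin{fact}[{\cite[Section 3]{YW23}}]\label{fact:qot}
Random Pauli measurements on $O(10^\ell\,\ell\log n/\eta^2)$ copies estimate all marginals on at most $\ell$ qubits to within $\eta$ in trace norm, with probability at least $0.9$.
\end{fact}

We also use two standard consequences of concentration on the sphere \cite{Led01}.

\begin{fact}\label{fact:haar}
Let $v$ be a uniformly random unit vector in $\mathbb C^M$.
\begin{enumerate}
\item For a fixed vector $\phi$ of norm at most one, $\Pr(|\ip v\phi|^2\ge t)\le e^{-(M-1)t}$.
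\item If $f_1,\dots,f_J$ are real $2$-Lipschitz functions of $v$ with mean zero, then $\E\max_if_i(v)=O(\sqrt{\log J/M})$.
\end{enumerate}
\end{fact}

\section{A property of two shallow states}

The square in the bound of Yu and Wei appears because $h_j$ has norm one, while its expectation is quadratic in the distance. When the other state is also shallow, $h_j$ can be replaced by an operator with the same expectations and a small norm.

\begin{lemma}\label{lem:energy}
For all $\psi,\phi\in\cS_D$, we have $\tr(H_\phi\psi)\le n\,d_{8^D}(\psi,\phi)^2$.
\end{lemma}

\begin{proof}
Write $\ket\psi=U\ket{0^n}$, fix $j$, and put $e=\tr(h_j\psi)$. The operator $U^\dagger h_jU$ is supported on a set $A$ of at most $4^D$ sites. Let $\Pi=U\op{0\cdots0}{0\cdots0}_AU^\dagger$ and $W=\Pi h_j$. Since $U^\dagger WU$ is supported on $A$, the operator $W$ is supported on at most $8^D$ sites. The projector $U^\dagger\Pi U$ has rank one on $A$, so
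\[
WW^\dagger=\Pi h_j\Pi=e\,\Pi,\qquad \|W\|=\sqrt e .
\]
From $\Pi\ket\psi=\ket\psi$ and $h_j\ket\phi=0$ we get
\[
e=\tr\big(W(\psi-\phi)\big)\le\sqrt e\;d_{8^D}(\psi,\phi).
\]
Thus $e\le d_{8^D}(\psi,\phi)^2$. Now sum over $j$.
\end{proof}

Combining the lemma with \eqref{eq:energy} gives the following.

\begin{theorem}\label{thm:upper}
In every local dimension, all $\psi,\phi\in\cS_D$ satisfy
\[
\|\psi-\phi\|_1\le2\sqrt n\;d_{8^D}(\psi,\phi).
\]
Hence $\eta_\ell\ge\eps/(2\sqrt n)$ for $\ell\ge8^D$.
\end{theorem}

For fixed $\ell$ this is the best possible order. If $|\ip a0|^2=1-\eps^2/n$, then $\ket a^{\otimes n}$ and $\ket{0^n}$ are more than $\eps$ apart, while $d_\ell\le2\eps\sqrt{\ell/n}$.

\section{Lower bound on the size of the marginals}

We first reduce the problem to the construction of a pair of circuits. We then construct such pairs for qubits and for large sites.

\subsection{Hiding a sign in a rare event}

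\begin{definition}
A \emph{phase pair of order $r$} is a pair of circuits $U,V$ on the same sites, $r$ of which are input sites, such that
\[
U\ket{x,0\cdots0}=(-1)^{x_1x_2\cdots x_r}\,V\ket{x,0\cdots0}\qquad\text{for all }x\in\{0,1\}^r .
\]
Its depth is the larger of the two depths.
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose there is a phase pair of order $r$ and depth at most $D-1$ on $m_0$ sites. Put $t=2^{D-1}$ and $m=m_0+rt$. For all $n\ge m$, $0<\eps\le1$ and $\ell\le rt$,
\[
\eta_\ell\le2rm\,(\eps^2/n)^{1-\ell/(2rt)} .
\]
\end{lemma}

\begin{proof}
Let $B=\lfloor n/m\rfloor$, and define $\delta>0$ by $\delta^{2r}=\lambda:=\eps^2/4B$. Give each input site a \emph{tail} of $t$ new sites. In the first layer, prepare $\sqrt{1-\delta^2}\ket{00}+\delta\ket{11}$ on each input site and one site of its tail. In the other $D-1$ layers, copy this bit to the whole tail by repeated doubling. During the same layers, run $V$ or $U$. The two resulting states are
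\[
\ket\alpha=\ket a+\delta^r\ket e,\qquad\ket\beta=\ket a-\delta^r\ket e .
\]
Here the unit vector $\ket e$ is the branch $x=1^r$, and $\ket a\perp\ket e$ is the sum of the other branches. Let $\psi=\alpha^{\otimes B}$ and $\phi=\beta^{\otimes B}$, with leftover sites in $\ket0$. Both lie in $\cS_D$, and
\[
|\ip\psi\phi|^2=(1-2\lambda)^{2B}\le e^{-\eps^2}\le1-\eps^2/2 .
\]
So $\|\psi-\phi\|_1\ge\eps$.

In a single block, $\alpha-\beta=2\delta^r(\op ae+\op ea)$. Suppose a set $s$ contains exactly $j$ complete tails of this block. Each of the other $r-j$ tails has a site that is traced out, and that site is $\ket1$ in $\ket e$. So the partial trace keeps only the branches of $\ket a$ with $x_i=1$ for all these $r-j$ tails. Their sum has norm at most $\delta^{r-j}$, and it is zero if $j=0$. Thus the marginals of $\alpha$ and $\beta$ agree if $j=0$, and in general they differ by at most
\begin{equation}\label{eq:block}
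4\delta^{2r-j}=4\lambda^{1-j/(2r)} .
\end{equation}
A set of at most $\ell$ sites contains at most $\ell/t\le r$ complete tails in total. The triangle inequality over the blocks gives $d_\ell(\psi,\phi)\le4r\lambda^{1-\ell/(2rt)}$. Finally, $\lambda\le m\eps^2/2n$.
\end{proof}

\subsection{Phase pairs on qubits}

The simplest phase pair computes the AND of the input and then does or does not apply $Z$. A tree of Toffoli gates loses a constant factor in depth, which would change the exponent of our bound. We avoid this loss with the OR reduction of H{\o}yer and \v Spalek \cite{HS05}, preparing its GHZ states ahead of time.

\begin{lemma}\label{lem:qubit}
For $k\ge1$ there is a phase pair on qubits of order $2^k$ and depth $k+O(\log^2(k+1))$.
\end{lemma}

\begin{proof}
We build a circuit $V$ of depth $L(k)\ge k$ that leaves an output qubit in the state $\ket{x_1x_2\cdots x_{2^k}}$, the product of the input bits. The other qubits may end in any state. Then $U$ is $V$ followed by $Z$ on the output qubit.

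For $k=1$, use a Toffoli gate. For $k\ge2$, put $k'=\lfloor k/2\rfloor$. Split the input into $2^{k'}$ equal groups, and compute their ANDs $y_i$ recursively in parallel. Meanwhile, prepare GHZ states numbered $j=0,\dots,k'$, each on $2^{k'}$ qubits. Each is made from a root qubit by a Hadamard gate and $k'$ layers of doubling.

Make $k'+1$ copies of each $y_i$, in depth $O(\log k)$. In one layer, for all $i$ and $j$, apply the phase $e^{\mathrm i\pi/2^j}$ if $y_i=0$ and qubit $i$ of the $j$-th GHZ state is $1$. Undo the GHZ preparations in $k'$ layers. If exactly $w$ of the $y_i$ are zero, the $j$-th root is now
\[
\tfrac12\big(1+e^{\mathrm i\pi w/2^j}\big)\ket0+\tfrac12\big(1-e^{\mathrm i\pi w/2^j}\big)\ket1 .
\]
If $w=0$, every root is $\ket0$. Otherwise $w$ is an odd multiple of $2^j$ for some $j\le k'$, and that root is $\ket1$. A Toffoli tree of depth $O(\log k)$ computes whether all roots are zero. Hence $L(k)\le L(\lceil k/2\rceil)+\lfloor k/2\rfloor+O(\log k)$, which gives the claim.
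\end{proof}

\subsection{Non-local computation}

Computing the AND cannot give order above $2^D$. To go further, we let each site consist of many qubits, so that local computation is free.

Call an isometry between qubit registers \emph{admissible} if it is implemented exactly by $X$, CNOT, Toffoli and Hadamard gates. Qubits in state $\ket0$ may be added, and qubits that always end in $\ket0$ may be removed. By reversible computation, the following are admissible: any injective map of bit strings, any sign depending on a bit string, and any Pauli operator controlled by a function of a bit string. Here a Pauli operator is $\sigma(u,v)=X^uZ^v$, so that $\sigma(\kappa)\sigma(\kappa')=\pm\sigma(\kappa+\kappa')$.

The next lemma is a multiparty form of Speelman's protocol \cite{Spe15}, with no concern for efficiency. Routing by earlier outcomes goes back to \cite{Vai03,BFSS13}. We give a proof because we need the coherent form.

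\begin{lemma}\label{lem:nlqc}
Let parties $0,\dots,p-1$ lie on a path, $p\ge2$. Let $G$ be an admissible isometry, with each input and output qubit assigned to a party. If neighbors share enough EPR pairs, the parties can apply local admissible isometries whose combined effect is
\[
\ket\xi\longmapsto\sum_zc_z\ket z\otimes P(z)G\ket\xi .
\]
Here $z=(z_0,\dots,z_{p-1})$, party $a$ holds the bit string $z_a$ and its output qubits, $P(z)$ is a Pauli operator, and $c_z$ does not depend on $\xi$.
\end{lemma}

\begin{proof}
We describe a protocol with measurements. A measured qubit is kept in the party's record $z_a$ and is later used only as a control. It then suffices to show that the Kraus operator of each record $z$ is a multiple of $P(z)G$. All teleportations are done without corrections.

First teleport all inputs along the path to a work register of party $0$, which also contains the ancillas of $G$. We maintain the following invariant. For each record $z$ so far, the work register holds $P(z)\ket{\xi'}$ times a scalar independent of $\xi$, where $\ket{\xi'}$ is the current state of the circuit for $G$.

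Let $g$ be the next gate. Party $0$ applies it and obtains $C(z)g\ket{\xi'}$, where $C(z)=gP(z)g^\dagger$. For each of our four gates, $C(z)$ is a Clifford operator. To remove it, parties $a$ and $a+1$ use one forward and one backward bundle of EPR pairs for every possible label $(z_0,\dots,z_a)$. Below, $z_a$ is the actual record of party $a$ before this gate.
\begin{enumerate}
\item Party $0$ teleports the work register into the forward bundle $z_0$. It takes the backward bundle $z_0$ as its new work register.
\item For every label $y$ on its left, party $a$ with $0<a<p-1$ teleports the forward bundle $y$ into the forward bundle $(y,z_a)$. It also teleports the backward bundle $(y,z_a)$ into the backward bundle $y$.
\item For every label $y$, party $p-1$ applies $C(y,z_{p-1})^\dagger$ to the forward bundle $y$ and teleports it into the backward bundle $y$.
\end{enumerate}
All other qubits of these bundles are measured. The steps are admissible: bundles are selected by controlled swaps, and in $C^\dagger=gP^\dagger g^\dagger$ only the Pauli operator needs a control.

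The work register travels along the labels given by the true record and returns along the same labels. It ends as $Q_2C(z)^\dagger Q_1C(z)\,g\ket{\xi'}$, where $Q_1,Q_2$ are Pauli operators fixed by the old and new outcomes. Since $C(z)$ is Clifford, this is a Pauli operator applied to $g\ket{\xi'}$, up to a phase. Bundles off this route never meet the work register and contribute only a scalar. So the invariant holds again.

After the last gate, measure the ancillas that $G$ removes, and teleport the outputs to their owners.
\end{proof}

\begin{corollary}\label{cor:gossip}
Let $p\ge2$ be a power of two, and identify the parties with sites of large enough dimension. There is a circuit of depth $\log_2p+2$ that maps $\ket\xi\ket{0\cdots0}$ to $G\ket\xi\otimes\ket\gamma$, where $\ket\gamma$ does not depend on $\xi$.
\end{corollary}

\begin{proof}
Two layers create the EPR pairs and apply the local isometries. Then use one layer for each direction of the hypercube on the $p$ sites. In each such layer, paired sites copy to each other all the records they hold. Now every site has a copy of $z$ and undoes its factor of $P(z)$. This leaves $\ket\gamma=\sum_zc_z\ket z^{\otimes p}$.
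\end{proof}

\subsection{Rows and columns}

Corollary \ref{cor:gossip} alone still reaches only about $2^D$ sites in depth $D$. The next lemma squares this number.

Consider a grid of cells $(a,b)$ with $0\le a,b<p$. Each cell outside column $0$ holds one data qubit. A \emph{row protocol} first gives some EPR pairs to each pair of cells $(a,b),(b,a)$. It then applies an admissible isometry to each row, which may move qubits between the cells of that row. A \emph{column protocol} is the same with columns in place of rows. In a row protocol any two rows can share EPR pairs, and likewise for columns. Each protocol defines an isometry from the data qubits to the final registers of the cells.

\begin{lemma}\label{lem:grid}
For every admissible unitary $G$ on the data qubits, there are a row protocol $\mathsf R$ and a column protocol $\mathsf C$, with the same final registers, such that $\mathsf R=\mathsf C\,G$.
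\end{lemma}

\begin{proof}
The rows will apply $G$ up to a Pauli error and send each column just enough to remove its part of the error. These messages will be independent and uniform. The columns can therefore produce the same state from EPR pairs, without applying $G$.

\emph{The row protocol.} The rows act as the parties of Lemma \ref{lem:nlqc}, with all outputs assigned to row $0$. The records lie in $\mathcal Z=\mathcal Z_0\times\dots\times\mathcal Z_{p-1}$, a product of vector spaces over $\mathbb F_2$. For $b\ne0$, let \emph{block $b$} be the $p$ output qubits that correspond to the data of column $b$. Write
\[
P(z)=\bigotimes_{b\ne0}\sigma(\kappa_b(z)),\qquad\kappa_b(z)\in\mathcal K=\mathbb F_2^{2p},
\]
where the $b$-th factor acts on block $b$.

For each $b\ne0$ the rows run the following private message protocol, in the sense of \cite{FKN94}. It uses its own uniform random string $\omega_b$, consisting of a pad $\pi\in\mathcal K$, a shift $w\in\mathcal Z$, and tables $f_a:\mathcal Z\to\mathcal K$ for $0\le a<p$. Row $0$ holds all of $\omega_b$, and row $a$ holds $w_a$ and $f_a$. The randomness is kept in superposition, using EPR pairs for the shared bits.
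\begin{enumerate}
\item Each row $a$ writes into cell $(a,b)$ the string $u_a=z_a+w_a$ and the restriction of $f_a$ to the slice $\{v\in\mathcal Z:v_a=u_a\}$. The restriction is listed as a function of the other coordinates of $v$.
\item Row $0$ also writes into cell $(0,b)$ the table
\[
F(v)=\kappa_b(v+w)+\pi+\sum_af_a(v),\qquad v\in\mathcal Z .
\]
\item Row $0$ applies $\sigma(\pi)$ to block $b$ and moves it to cell $(0,b)$.
\end{enumerate}
Let $\mu_b=\mu_b(z,\omega_b)$ be the bit string written in steps 1 and 2. The point $u=(u_0,\dots,u_{p-1})$ lies in every slice, so $\mu_b$ determines
\[
\dec(\mu_b):=F(u)+\sum_af_a(u)=\kappa_b(z)+\pi .
\]
Finally, each row $a$ moves its record and its random bits to cell $(a,0)$. Let $\omega=(\omega_b)_{b\ne0}$ range over $\Omega$, and write $\ket{z,\omega}$ for the resulting basis state of column $0$. Then
\begin{equation}\label{eq:row}
\mathsf R\ket\xi=\frac1{\sqrt{|\Omega|}}\sum_{z,\omega}\pm c_z\,\ket{z,\omega}\otimes\ket{\mu_1,\dots,\mu_{p-1}}\otimes\Big(\bigotimes_{b\ne0}\sigma(\dec\mu_b)\Big)G\ket\xi ,
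\end{equation}
where the sign is a function of $(z,\omega)$.

\emph{The messages are uniform.} Fix $z$ and $b$. The string $u$ is uniform because $w$ is. Given $w$, the restrictions of the $f_a$ are independent and uniform. Given these as well, $F(u)$ is uniform because of $\pi$. Now also condition on $\pi$. For each $v\ne u$ there is an $a$ with $v_a\ne u_a$. The entry $f_a(v)$ occurs in $F(v)$ and nowhere else in the message. So the remaining entries of $F$ are independent and uniform.

Thus $\mu_b$ is uniform over all strings of its length, and the fibers of $\omega_b\mapsto\mu_b$ have equal size. For each $z$ we can therefore fix a bijection $\omega_b\leftrightarrow(\mu_b,\nu_b)$, where $\nu_b$ ranges over all bit strings of some fixed length.

\emph{The column protocol.} Each column $b\ne0$ shares with column $0$ EPR pairs proportional to $\sum_{\mu_b}\ket{\mu_b}\ket{\mu_b}$. It applies $\sigma(\dec\mu_b)$ to its data qubits and moves them to cell $(0,b)$. It distributes its copy of $\mu_b$ among its cells in the layout of steps 1 and 2.

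Column $0$ prepares $\sum_zc_z\ket z$. This is admissible: run the whole protocol of Lemma \ref{lem:nlqc} on the input $\ket{0\cdots0}$, then undo $P(z)$ and $G$. It also prepares uniform superpositions of the $\nu_b$. It then applies the injective map that sends $(z,(\mu_b,\nu_b)_{b\ne0})$ to the basis state $\ket{z,\omega}$, followed by the sign in \eqref{eq:row}.

On input $\ket\xi$, the result is the right side of \eqref{eq:row} with $\ket\xi$ in place of $G\ket\xi$. Hence $\mathsf R=\mathsf C\,G$.
\end{proof}

\begin{lemma}\label{lem:qudit}
Let $p\ge2$ be a power of two. In large enough local dimension there is a phase pair of order $p(p-1)$ and depth at most $\log_2p+5$ on $2p^2$ sites.
\end{lemma}

\begin{proof}
Put $r=p(p-1)$ and apply Lemma \ref{lem:grid} to $G\ket x=(-1)^{x_1\cdots x_r}\ket x$. Take two $p\times p$ grids of sites. On the first, create the EPR pairs of $\mathsf R$ in one layer, then apply Corollary \ref{cor:gossip} to all rows in parallel. This implements $\mathsf R$ and leaves a fixed state $\ket{\gamma_1}$ in additional registers. On the second grid, implement $\mathsf C$ in the same way, leaving a fixed state $\ket{\gamma_2}$. Let $U$ run both grids in parallel. Its depth is $\log_2p+3$.

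The input sites are the data sites of the first grid. The circuit $V$ swaps the data qubits of the two grids, applies $U$, and then swaps the final registers of corresponding cells. It leaves the registers of $\gamma_1$ and $\gamma_2$ in place. Listing the final registers of the first grid first, we have
\begin{align*}
U\ket{x,0\cdots0}&=\mathsf R\ket x\otimes\mathsf C\ket{0^r}\otimes\ket{\gamma_1}\ket{\gamma_2},\\
V\ket{x,0\cdots0}&=\mathsf C\ket x\otimes\mathsf R\ket{0^r}\otimes\ket{\gamma_1}\ket{\gamma_2}.
\end{align*}
Since $\mathsf R=\mathsf C\,G$ and $G\ket{0^r}=\ket{0^r}$, this is a phase pair.
\end{proof}

We can now state the main lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$, and for each $D\ge7$ there are constants $q_D$ and $C_D$, with the following property. Let
\begin{enumerate}
\item $K=8^D/2^{14}$, if the local dimension is at least $q_D$;
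\item $K=4^D/2^{c\log^2D}$, for qubits.
\end{enumerate}
Then for all $n\ge C_D$, $0<\eps\le1$ and $1\le\ell\le K$,
\[
\eta_\ell\le C_D\left(\frac{\eps^2}n\right)^{1-\ell/(2K)} .
\]
\end{theorem}

\begin{proof}
In the first case use Lemma \ref{lem:qudit} with $p=2^{D-6}$. It gives depth at most $D-1$ and order $r\ge2^{2D-13}$. In the second case use Lemma \ref{lem:qubit} with $k=D-O(\log^2D)$, and take $c$ so large that $K<1$ for the finitely many $D$ with no valid $k$. In both cases $r2^{D-1}\ge K$, so Lemma \ref{lem:hide} gives the bound.
\end{proof}

For $\ell<K$ the exponent exceeds $1/2$. Letting $\eps\to0$, we see that no inequality $\|\psi-\phi\|_1\le C\,d_\ell(\psi,\phi)$ holds on $\cS_D$, even with $C$ depending on $n$, $D$ and $q$. So for $q\ge q_D$ and $n\ge C_D$, the least size that admits a linear error bound lies between $8^D/2^{14}$ and $8^D$.

\subsection{Example: the chain}

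Suppose both circuits have nearest-neighbor gates on a chain. Each of the three conjugations in Lemma \ref{lem:energy} then accounts for at most $2D$ sites. So Theorem \ref{thm:upper} holds with intervals of length $6D$.

The light cone size $2D$ is again too small once $D\ge3$. In depth $D-1$, prepare two adjacent copies of $\sqrt{1-\delta^2}\ket{0\cdots0}+\delta\ket{1\cdots1}$, each on $2D-2$ qubits. In the last layer, do or do not apply a controlled-$Z$ gate where they touch. The proof of Lemma \ref{lem:hide} applies with $r=2$ and with the two copies as tails. A set of fewer than $4D-4$ qubits contains at most one tail. By \eqref{eq:block}, such marginals require precision $O_D((\eps^2/n)^{3/4})$.

\section{Learning and testing with Pauli measurements}

In this section the sites are qubits. Both lower bounds use the state $\ket u$ with Bloch vector $(1,1,1)/\sqrt3$. Each of the three Pauli measurements returns $+1$ with probability $\theta=(1+1/\sqrt3)/2$ on $\ket u$, and with probability $1-\theta>1/5$ on the orthogonal state $\ket{u^\perp}$.

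\subsection{Tomography}

\begin{theorem}\label{thm:tomo}
Fix $D\ge1$. Let $0<\eps\le1/2$ and let $n$ be large. To learn a state of $\cS_D$ with unknown circuit structure to within $\eps$ in trace norm,
\begin{enumerate}
\item $O_D(n\log n/\eps^2)$ copies suffice with random Pauli measurements;
\item $\Omega(n\log n/\eps^2)$ copies are necessary for every adaptive Pauli algorithm.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Use Fact \ref{fact:qot} with $\ell=8^D$ and $\eta=\eps/(4\sqrt n)$. Output any $\phi\in\cS_D$ whose marginals are within $\eta$ of the estimates. The true state $\psi$ is a candidate, and $d_\ell(\psi,\phi)\le2\eta$. Theorem \ref{thm:upper} gives $\|\psi-\phi\|_1\le\eps$.

(2) Take two groups of $h=\lfloor n/2\rfloor$ qubits, with any leftover qubit in $\ket u$. Put $\delta^2=4\eps^2/h\le1/2$. For a permutation $\pi$, let $\psi_\pi$ be the depth-one state in which qubit $i$ of the first group and qubit $\pi(i)$ of the second are in
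\[
\sqrt{1-\delta^2}\ket{uu}+\delta\ket{u^\perp u^\perp}.
\]
The overlap $\ip{\psi_\pi}{\psi_{\pi'}}$ is a product over the cycles of $\pi^{-1}\pi'$. A cycle of length $k$ contributes $(1-\delta^2)^k+\delta^{2k}$. For $k\ge2$ this is at most $((1-\delta^2)^2+\delta^4)^{k/2}\le(1-\delta^2)^{k/2}$. If $\pi$ and $\pi'$ differ in at least $h/2$ places, the squared overlap is therefore at most $e^{-2\eps^2}<1-\eps^2$, and the states are more than $2\eps$ apart. At most $h!/\lceil h/2\rceil!$ permutations agree with a given one in at least $h/2$ places. So a greedy choice yields $\lceil h/2\rceil!=e^{\Omega(n\log n)}$ such states.

Compare the algorithm's outcomes on $\psi_\pi$ with its outcomes on $\ket u^{\otimes n}$. Given any history, the two laws of the next outcome differ by $O(\delta)$, whether or not the partner qubit has been measured. The second law gives each outcome probability at least $1/5$, so their relative entropy is $O(\delta^2)$. By the chain rule, the transcripts on $N$ copies have relative entropy $O(Nn\delta^2)=O(N\eps^2)$. This bounds the mutual information between the transcript and a uniformly chosen member of our family. Fano's inequality completes the proof.
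\end{proof}

\subsection{Testing circuit complexity}

The testing problem of \cite{YW23} is to distinguish two cases for an unknown state $\rho$:
\begin{itemize}
\item[] \emph{Yes:} $\|\rho-\psi\|_1<\eps^2/12n$ for some $\psi\in\cS_D$.
\item[] \emph{No:} $\|\rho-\psi\|_1>\eps$ for every $\psi\in\cS_D$.
\end{itemize}
Our lower bound combines two known effects. Fixed measurement bases are quadratically slow to detect a small impurity \cite{MRD13}. Also, single-copy measurements cannot easily tell a random pure state from a mixture \cite{CCHL21}. We gain the factor $n$ by spreading the impurity thinly over the qubits.

\begin{theorem}\label{thm:test}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item For fixed $D$, the testing problem can be solved with random Pauli measurements on $O_D(n/\eps^4+n\log n/\eps^2)$ copies.
\item Fix $a>0$. For large $n$, $\eps\ge n^{-a}$ and $1\le D\le n^a$, every adaptive Pauli tester needs $\Omega_a(n/\eps^4)$ copies. This holds even if $\rho$ is pure and the Yes instance is a known product state.
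\end{enumerate}
\end{theorem}

\begin{proof}
(1) Estimate the marginals on $8^D$ qubits to within $\eta=\eps/(24\sqrt n)$. Look for $\phi\in\cS_D$ whose marginals are within $3\eta$ of the estimates, and reject if there is none. Put $E=\tr(H_\phi\rho)$.

In the Yes case $\psi$ is a candidate, since $\eps^2/12n\le2\eta$. Then $d_{8^D}(\psi,\phi)\le6\eta$. Lemma \ref{lem:energy} and $0\le H_\phi\le n$ give
\[
E\le36n\eta^2+\frac n2\|\rho-\psi\|_1\le\frac{\eps^2}{16}+\frac{\eps^2}{24}<\frac{\eps^2}8 .
\]
In the No case, \eqref{eq:energy} gives $E>\eps^2/4$.

We estimate $E$ on fresh copies with classical shadows \cite{HKP20}. If qubit $i$ is found in the state $\ket{o_i}$, put
\[
Y_j=\tr\Big(h_j\bigotimes_i\big(3\op{o_i}{o_i}-I\big)\Big),\qquad Y=\sum_jY_j .
\]
Then $\E Y=E$ and $|Y_j|\le3^{2^D}$. If the light cones of $j$ and $j'$ are disjoint, then $\E Y_jY_{j'}=\tr(h_jh_{j'}\rho)$. Each light cone meets at most $4^D$ light cones, so
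\[
\E Y^2\le\tr(H_\phi^2\rho)+O_D(n)\le nE+O_D(n).
\]
Accept if the mean of $N$ samples of $Y$ is at most $3\eps^2/16$. In both cases, $E$ is at distance at least $\max(\eps^2/16,E/4)$ from this threshold. By Chebyshev's inequality, the error probability of this step is $O_D(n/(N\eps^4))$.

(2) Suppose the tester uses $N\le cn/\eps^4$ copies, where $c\le1$ will be chosen in terms of $a$. Then $N\le n^{1+4a}$. Put $w=\lceil12a\rceil+5$, and choose $w$ disjoint groups of $m=\lfloor n/w\rfloor$ qubits. Consider the $M=m^w$ product states that have $\ket{u^\perp}$ on exactly one qubit of each group and $\ket u$ everywhere else. Let $\ket v$ be a uniformly random unit vector in their span, and let $\tau$ be the maximally mixed state on that span. Define
\[
\ket\psi=\ket u^{\otimes n},\qquad\ket{\xi_v}=\sqrt{1-\eps^2}\ket\psi+\eps\ket v,\qquad\bar\rho=\E\,\xi_v=(1-\eps^2)\psi+\eps^2\tau .
\]
The state $\psi$ is a Yes instance.

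\emph{The state $\xi_v$ is almost always a No instance.} By listing the circuit structures and discretizing the gates, the vectors of $\cS_D$ have an $(\eps/4)$-net of size $\exp(O(nD\log(nD/\eps)))$. The logarithm of this size is $o(M\eps^2)$. By Fact \ref{fact:haar}(1) and a union bound, with probability $1-o(1)$ every $\phi\in\cS_D$ has $|\ip v\phi|<\eps/2$. In that event,
\[
\|\xi_v-\phi\|_1=2\big\|\ket{\xi_v}-\ip\phi{\xi_v}\ket\phi\big\|\ge2\big(|\ip v{\xi_v}|-|\ip v\phi|\big)>\eps .
\]

\emph{The tester cannot tell $\xi_v$ from $\bar\rho$.} Fix the tester's random coins. Draw $v$ once and run the tester on copies of $\xi_v$. Let $y$ be the transcript of the first $i$ copies. It takes at most $2^{nN}$ values. Given $y$, the next copy has state $\rho_y=\E[\xi_v\mid y]$. Choose a Hermitian $A_y$ with $\|A_y\|\le1$ and $\tr(A_y(\rho_y-\bar\rho))=\|\rho_y-\bar\rho\|_1$. By Fact \ref{fact:haar}(2),
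\[
\E_y\|\rho_y-\bar\rho\|_1=\E_{v,y}\tr\big(A_y(\xi_v-\bar\rho)\big)\le\E_v\max_y\tr\big(A_y(\xi_v-\bar\rho)\big)=O\big(\sqrt{nN/M}\big).
\]
Sum over the $N$ copies. The full transcript is then within total variation distance $O(\sqrt{nN^3/M})=o(1)$ of the transcript on copies of $\bar\rho$.

\emph{The tester cannot tell $\bar\rho$ from $\psi$.} Both are mixtures of products of $\ket u$ and $\ket{u^\perp}$. So the law of the outcomes, indexed by qubit, does not depend on the bases or on their order. These outcomes determine the transcript. The likelihood ratio of $u^\perp$ against $u$ on one qubit has, under $u$, mean one and variance
\[
\frac{(2\theta-1)^2}{\theta(1-\theta)}=2 .
\]
The likelihood ratio of $\tau$ against $\psi$ is a product of $w$ independent averages of $m$ such ratios. Hence the $\chi^2$ divergence of $\bar\rho$ from $\psi$ on one copy is
\[
\eps^4\big((1+2/m)^w-1\big)=O(w^2\eps^4/n).
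\]
On $N$ copies it is at most $e^{O(cw^2)}-1$. For small $c$, the total variation distance is at most $1/10$.

These bounds hold for every choice of coins. So the acceptance probabilities on $\psi$ and on a random $\xi_v$ differ by at most $1/10+o(1)$. A correct tester needs a difference of at least $1/3-o(1)$.
\end{proof}

The restriction to Pauli bases matters. Once $\phi$ has been learned, one could instead measure the commuting projectors $h_j$ directly. Some projector is violated with probability below $\eps^2/8$ in the Yes case and above $\eps^2/4$ in the No case. So $O(1/\eps^2)$ further copies would suffice. Certification with adaptively chosen single-qubit bases is studied in \cite{GHO25}.

\section{Conclusion and Discussion}

Marginals of the size of a light cone identify a shallow state, but a linear error bound needs much larger ones. With arbitrary connectivity and large local dimension, the necessary size is $\Theta(8^D)$. Well below that size, the precision demanded by Yu and Wei has essentially the right exponent. This is a statement about the precision of marginals. It does not restrict other uses of the same Pauli data, as Theorem \ref{thm:tomo} shows.

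The construction also says something about circuit depth. In Lemma \ref{lem:qudit}, the circuit $V^\dagger U$ applies a multiply controlled $Z$ gate to $r$ qubits held at different sites. It is exact, restores all ancillas, and has depth $\log_2r+O(1)$. For sites of large dimension, the light cone bound for this gate is therefore tight up to an additive constant.

Several questions remain. Our dimension $q_D$ is enormous, since the records in Lemma \ref{lem:nlqc} grow exponentially with each gate. For qubits the threshold lies between $4^{D-O(\log^2D)}$ and $8^D$, and any proof that lowers the base $8$ must use the local dimension. On the chain it lies between $4D-4$ and $6D$. Finally, our Pauli upper bounds hide a factor of about $10^{8^D}$, compared with $10^{2^D}$ in \cite{YW23}, and we have not addressed their running time.

\end{document}
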